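\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\title{A short convergence proof for a non-smooth trust-region method,
with application to variational inequalities of the second kind}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Christof, De los Reyes and Meyer that
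all accumulation points of their trust-region method for locally Lipschitz
functions are C-stationary. Under the original hypotheses, we show that each
non-stationary point has a neighborhood which the method leaves for good with
a single successful step. We also shorten the passage to problems constrained
by variational inequalities, by removing all use of directional derivatives
of the solution operator.
\end{abstract}

\section{Introduction}

Eliminating the state from a problem constrained by a variational inequality
(VI) typically leaves an objective that is locally Lipschitz but not Clarke
regular. For such functions, a trust-region model built from one subgradient
is cheap but may fail near a kink, while a model that sees a whole
neighborhood is reliable but expensive. Christof, De los Reyes and Meyer
\cite{CDM} combine the two, calling on the expensive model only when the
radius is small. Their main convergence result, \cite[Theorem~2.13]{CDM},
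states that every accumulation point of the iterates is C-stationary.

Earlier trust-region methods for Lipschitz functions include those of
\cite{QS,ANR}. The scheme of \cite{CDM} is carried over to total variation
problems in \cite{DLR}, which refers back to \cite{CDM} for details. The
recent analyses in \cite{Manns,GU,DEKL} concern other algorithms under other
hypotheses. The only proof of the theorem known to us is thus the original
one. It follows a convergent subsequence of iterates and distinguishes cases
according to the number of successful steps and the limiting behavior of
the radii.

This note has two aims. The principal one is to replace that asymptotic
analysis by an estimate for one step. Near a non-stationary point, the next
successful step lowers the objective by a fixed amount. In a small enough
neighborhood, this amount exceeds the oscillation of the objective, so the
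iterates cannot return. The principle of locally uniform descent is due to
Polak \cite[Section~1.3]{Polak}, and resetting the radius after a success is
a known means of obtaining stationarity of all accumulation points, see
\cite{FMS,LM} and the discussion in \cite{Manns}. What we add is the
observation that, by inequality \eqref{eq:key} below, the two models can be
treated at once within this principle.

The second aim is to simplify the application to VIs. We obtain the
convergence result for composite functions, \cite[Corollary~3.8]{CDM}, with
two of its hypotheses removed, and we read off the Bouligand-subdifferential
formula of \cite[Theorem~4.4]{CDM} from the affine pieces of the solution
operator. The concrete model for VIs in the 2017 version of \cite{CDM} needs
a correction, see Remark~\ref{rem:example}, and we prove convergence for the
corrected model. All our references are to that version; we have not compared
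it with the journal version.

Section~\ref{sec:alg} contains the algorithm and the complete proof of the
main theorem. It does not depend on the later sections. Composite functions
are treated in Section~\ref{sec:comp} and VIs in Section~\ref{sec:vi}.

\subsection{Notation}
We write $\dual{\cdot}{\cdot}$ for the Euclidean scalar product, $\|\cdot\|$
for the Euclidean and the spectral norm, and $\|\cdot\|_1$ for the $1$-norm.
Balls $B_r(x)$ are closed, and $\R^+:=(0,\infty)$.

\section{The Non-Smooth Trust-Region Algorithm}\label{sec:alg}

The problem is to minimize a locally Lipschitz function $f:\R^n\to\R$.

\begin{definition}[Subdifferentials]
Let $F:\R^n\to\R^m$ be locally Lipschitz. The \emph{Bouligand-subdifferential}
$\partial_BF(x)$ consists of all limits of $F'(x_j)$ along sequences
$x_j\to x$ of points of differentiability. Its convex hull is the
\emph{Clarke-subdifferential} $\partial F(x)$. A point $x$ is
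\emph{C-stationary} for $f$ if $0\in\partial f(x)$.
\end{definition}

Both sets are non-empty and compact. In this section we use only that
$\partial f$ is locally bounded and has a closed graph
\cite[Propositions~2.1.2 and~2.1.5]{Clarke}. The hypotheses on the model are
those of \cite[Assumption~2.4]{CDM}.

\begin{assumption}[Model function]\label{ass:model}
We are given $\phi:\R^n\times\R^+\times\R^n\to\R$. With
\[
 \psi(x,\Delta):=-\min_{\|d\|\le1}\phi(x,\Delta;d),\qquad
 r(x,\Delta):=\sup_{\|d\|\le\Delta}
 \frac{f(x+d)-f(x)-\phi(x,\Delta;d)}{\Delta},
\]
the following hold.
\begin{itemize}
\item[(a)] Each $\phi(x,\Delta;\cdot)$ is positively homogeneous and lower
 semicontinuous.
\item[(b)] If $(x_j,\Delta_j)\to(x,0)$ and $\psi(x_j,\Delta_j)\to0$, then
 $0\in\partial f(x)$.
\item[(c)] If $(x_j,\Delta_j)\to(x,0)$ and $\psi(x_j,\Delta_j)$ has a limit
 in $(0,\infty]$, then $r(x_j,\Delta_j)\to0$.
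\end{itemize}
\end{assumption}

Taking $d=0$ shows that $\psi\ge0$ and $r\ge0$. Next we state
\cite[Algorithm~2.6]{CDM}, with a common notation for its two branches and
with the Hessian bound of \cite[Assumption~2.10]{CDM} included.

\begin{algorithm}\label{alg}
Fix $\Delta_{\min},C_H>0$, $0<\eta_1<\eta_2<1$, $0<\beta_1<1<\beta_2$ and
$0<\mu\le1$. Given $x_0\in\R^n$ and $\Delta_0>\Delta_{\min}$, repeat for
$k=0,1,2,\dots$:
\begin{enumerate}
\item Pick $g_k\in\partial f(x_k)$ and a symmetric matrix $H_k$ with
 $\|H_k\|\le C_H$. Stop if $g_k=0$.
\item Select the model $\ell_k$ and its slope $\nu_k$ by
 \[
  (\ell_k,\nu_k):=
  \begin{cases}
   \big(\dual{g_k}{\cdot},\ \|g_k\|\big), & \Delta_k\ge\Delta_{\min},\\
   \big(\phi(x_k,\Delta_k;\cdot),\ \psi(x_k,\Delta_k)\big),
    & \Delta_k<\Delta_{\min}.
  \end{cases}
 \]
 Find $d_k\in B_{\Delta_k}(0)$ whose predicted reduction satisfies
 \begin{equation}\label{eq:cauchy}
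  p_k:=-\ell_k(d_k)-\tfrac12d_k^\top H_kd_k
  \ \ge\ \frac\mu2\,\nu_k\min\Big\{\Delta_k,\frac{\nu_k}{\|H_k\|}\Big\},
 \end{equation}
 where the minimum is $\Delta_k$ if $H_k=0$.
\item If $\Delta_k<\Delta_{\min}$ and $\nu_k\le\|g_k\|\Delta_k$, put
 $\rho_k:=0$. Otherwise put
 \[
  \rho_k:=\frac{f(x_k)-f(x_k+d_k)}{p_k}.
 \]
\item If $\rho_k\le\eta_1$ (\emph{null step}), put $x_{k+1}:=x_k$ and
 $\Delta_{k+1}:=\beta_1\Delta_k$. Otherwise (\emph{successful step}), put
 $x_{k+1}:=x_k+d_k$ and
 \[
  \Delta_{k+1}:=
  \begin{cases}
   \max\{\Delta_{\min},\Delta_k\}, & \rho_k\le\eta_2,\\
   \max\{\Delta_{\min},\beta_2\Delta_k\}, & \rho_k>\eta_2.
  \end{cases}
 \]
\end{enumerate}
\end{algorithm}

\subsection{Convergence Analysis}

By steps 2 and 3, a successful step has either $\nu_k=\|g_k\|$ or
$\nu_k>\|g_k\|\Delta_k$. Whichever model is in use, it therefore satisfies
\begin{equation}\label{eq:key}
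 \nu_k\ge\|g_k\|\min\{1,\Delta_k\}.
\end{equation}
In particular $f(x_k)-f(x_{k+1})>\eta_1p_k>0$ for such a step, so the values
$f(x_k)$ never increase.

\begin{lemma}\label{lem:small}
If $0\notin\partial f(\bar x)$, there is an $\varepsilon>0$ such that every
step with $x_k\in B_\varepsilon(\bar x)$ and $\Delta_k\le\varepsilon$ is
successful.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of null steps, whose data we index by $j$, with
$(x_j,\Delta_j)\to(\bar x,0)$. We may assume that $\Delta_j<\Delta_{\min}$
and that $\nu_j=\psi(x_j,\Delta_j)$ has a limit in $[0,\infty]$. By
Assumption~\ref{ass:model}(b), this limit is positive. As $(g_j)$ is bounded,
we have $\nu_j>\max\{\|g_j\|,C_H\}\Delta_j$ for large $j$. Then $\rho_j$ is
given by the quotient in step~3, and \eqref{eq:cauchy} reads
$p_j\ge\mu\nu_j\Delta_j/2$. Assumption~\ref{ass:model}(c) now gives
\begin{equation}\label{eq:rho}
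 1-\rho_j
 =\frac{f(x_j+d_j)-f(x_j)+p_j}{p_j}
 \le\frac{2r(x_j,\Delta_j)+C_H\Delta_j}{\mu\nu_j}\longrightarrow0,
\end{equation}
contradicting $\rho_j\le\eta_1<1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:model} hold and let Algorithm~\ref{alg} generate an
infinite sequence $(x_k)$. Then all accumulation points of $(x_k)$ are
C-stationary.
\end{theorem}

\begin{proof}
Let $0\notin\partial f(\bar x)$ and take $\varepsilon<\min\{1,\Delta_{\min}\}$
as in Lemma~\ref{lem:small}. Since $\partial f$ has a closed graph, we may
decrease $\varepsilon$ so that all subgradients at points of
$B_\varepsilon(\bar x)$ have norm at least $\varepsilon$. Put
\[
 a:=\beta_1\varepsilon^2,\qquad c:=\frac{\eta_1\mu a^2}{2\max\{1,C_H\}},
\]
and let $U\subseteq B_\varepsilon(\bar x)$ be a neighborhood of $\bar x$ on
which $f$ varies by less than $c$.

Suppose the algorithm reaches a point of $U$. It arrives with a radius of at
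least $\Delta_{\min}>\varepsilon$, and multiplies the radius by $\beta_1$
until a step succeeds. Only radii above $\varepsilon$ can be rejected, so
some step $k$ from this point does succeed, and
$\Delta_k>\beta_1\varepsilon\ge a$. By \eqref{eq:key}, also $\nu_k\ge a$.
Hence \eqref{eq:cauchy} gives, for all $l>k$,
\[
 f(x_l)\le f(x_{k+1})<f(x_k)-\eta_1p_k\le f(x_k)-c.
\]
Thus $x_l\notin U$ for all $l>k$, and $\bar x$ is not an accumulation point.
\end{proof}

\begin{remark}[Comparison with the original proof]
Estimate \eqref{eq:rho} is the usual acceptance estimate of trust-region
theory, cf.\ \cite[Chapter~6]{CGT}, and it also underlies
\cite[Proposition~2.11]{CDM}. The remainder of the proof in \cite{CDM} shows
that $f(x_k)$ converges, separates finitely from infinitely many successes,
shifts subsequences forward to successful steps and backward to null steps,
and treats three regimes for the radii. None of this is needed above.

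The argument also gives more. The null steps in the proof of
Lemma~\ref{lem:small} may come from different runs, so $U$ depends only on
$\bar x$, $f$, $\phi$ and the fixed constants. Each run takes at most one
successful step from $U$. By a finite covering, the number of successful
steps taken from a compact set without C-stationary points is therefore
bounded independently of $x_0$, $\Delta_0$ and the choices of $g_k$, $H_k$,
$d_k$.
\end{remark}

\begin{remark}[Variants]\label{rem:variants}
In \cite[Algorithm~4.12]{CDM}, the case $\Delta_k=\Delta_{\min}$ is assigned
to the second branch, and in that branch $\ell_k(d_k)$ is replaced in
\eqref{eq:cauchy} by a number $\zeta_k\ge\ell_k(d_k)$. Both \eqref{eq:key}
and \eqref{eq:rho} remain valid, so the proof covers this variant as well.
\end{remark}

\section{Composite Objectives}\label{sec:comp}

We now call the variable $u$ and consider $f(u)=J(S(u),u)$, where
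$J:\R^m\times\R^n\to\R$ is continuously differentiable and $S:\R^n\to\R^m$ is
locally Lipschitz. The following is \cite[Assumption~3.1]{CDM}.

\begin{assumption}\label{ass:G}
The sets $\cG(u,\Delta)\subseteq\R^{m\times n}$ satisfy
\begin{equation}\label{eq:G1}
 \partial_BS(\xi)\subseteq\cG(u,\Delta)\quad\text{for all }\xi\in B_\Delta(u),
\end{equation}
and, whenever $(u_j,\Delta_j)\to(u,0)$ with $0\notin\partial f(u)$,
\begin{equation}\label{eq:G2}
 \sup_{G\in\cG(u_j,\Delta_j)}\ \inf_{W\in\partial_BS(u)}\|G-W\|\to0.
\end{equation}
\end{assumption}

The associated model, understood as in \cite{CDM} to be real-valued, is
\begin{equation}\label{eq:model}
\begin{aligned}
 \phi(u,\Delta;d)&:=\sup_{G\in\cG(u,\Delta)}\dual{\gamma(u,G)}{d},\\
 \gamma(u,G)&:=G^\top\nabla_yJ(S(u),u)+\nabla_uJ(S(u),u).
\end{aligned}
\end{equation}
In \cite[Corollary~3.8]{CDM} it is further assumed that $S$ is directionally
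differentiable and that $S'(u;h)\in\partial_BS(u)h$ for all $u$ and $h$. Both
hypotheses become unnecessary if one uses the mean value theorem for
Lipschitz maps \cite[Proposition~2.6.5]{Clarke}:
\begin{equation}\label{eq:mvt}
 S(u+d)-S(u)=Gd\quad\text{for some }
 G\in\conv\bigcup_{t\in[0,1]}\partial_BS(u+td).
\end{equation}

\begin{corollary}\label{cor:comp}
Under Assumption~\ref{ass:G}, the model \eqref{eq:model} satisfies
Assumption~\ref{ass:model}, so that the conclusion of Theorem~\ref{thm:main}
holds for it.
\end{corollary}

\begin{proof}
Property (a) holds for any supremum of linear functions. Let
$(u_j,\Delta_j)\to(u,0)$.

For (b), suppose $0\notin\partial f(u)$. Choose a unit vector $h$ and
$\kappa>0$ with $\dual gh\le-\kappa$ for all $g\in\partial f(u)$. Taking
limits in the chain rule $\nabla f(v)=\gamma(v,S'(v))$ shows that
$\gamma(u,W)\in\partial f(u)$ for $W\in\partial_BS(u)$. Since $\gamma$ is
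continuous and $\partial_BS(u)$ is compact, \eqref{eq:G2} yields
$\limsup_j\phi(u_j,\Delta_j;h)\le-\kappa$. Hence
$\liminf_j\psi(u_j,\Delta_j)\ge\kappa$.

For (c), let $\|d\|\le\Delta_j$. By \eqref{eq:mvt} and \eqref{eq:G1}, we have
$S(u_j+d)-S(u_j)=Gd$ with $G\in\conv\cG(u_j,\Delta_j)$. As $J$ is $C^1$ and
$S$ is Lipschitz near $u$, it follows that, uniformly in $d$,
\[
 f(u_j+d)-f(u_j)=\dual{\gamma(u_j,G)}{d}+o(\Delta_j)
 \le\phi(u_j,\Delta_j;d)+o(\Delta_j).\qedhere
\]
\end{proof}

\section{Variational Inequalities of the Second Kind}\label{sec:vi}

Let $A\in\R^{n\times n}$ be symmetric and positive definite, with extreme
eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. We take for $y=S(u)$ the
solution of
\[
 \dual{Ay}{v-y}+\|v\|_1-\|y\|_1\ge\dual{u}{v-y}\quad\text{for all }v\in\R^n.
\]
This is the unique minimizer of $\frac12\dual{Ay}{y}+\|y\|_1-\dual uy$, so it
is characterized by $q:=u-Ay\in\partial\|\cdot\|_1(y)$, that is, by
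\begin{equation}\label{eq:compl}
 Ay+q=u,\qquad |q_i|\le1,\quad q_iy_i=|y_i|\quad(i=1,\dots,n).
\end{equation}
For two such triples, $\dual{q-q'}{y-y'}\ge0$ gives
$\lambda_{\min}\|y-y'\|\le\|u-u'\|$. Hence $y$ and $q$ are Lipschitz
functions of $u$, with constants $L_y:=1/\lambda_{\min}$ and
$L_q:=1+\lambda_{\max}/\lambda_{\min}$.

\subsection{The Bouligand-Subdifferential of the Solution Operator}

The active and strongly active sets are $\cA(u):=\{i:y_i=0\}$ and
$\cA_s(u):=\{i:|q_i|<1\}$. For $\cN\subseteq\{1,\dots,n\}$, let $M(\cN)$ be
the inverse of the submatrix $(A_{ij})_{i,j\notin\cN}$, padded with zero rows
and columns at the indices in $\cN$. In \cite{CDM} this matrix is written
$A(\cN)^{-1}\chi(\cN)$. We prove \cite[Theorem~4.4]{CDM} by the standard
device of listing the full-dimensional affine pieces that meet at $u$, cf.\
\cite{Scholtes}.

\begin{theorem}\label{thm:bouligand}
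For all $u\in\R^n$,
\[
 \partial_BS(u)=\{M(\cN):\cA_s(u)\subseteq\cN\subseteq\cA(u)\}.
\]
\end{theorem}

\begin{proof}
For $\sigma\in\{-1,0,1\}^n$, put $\cN_\sigma:=\{i:\sigma_i=0\}$ and let
$P_\sigma$ be the set of all $Ay+q$ with
\[
 y_i=0,\ |q_i|\le1\quad(i\in\cN_\sigma),\qquad
 q_i=\sigma_i,\ \sigma_iy_i\ge0\quad(i\notin\cN_\sigma).
\]
The $n$ free variables range over a product of non-degenerate closed
intervals. They are mapped to $v=Ay+q$ by an affine bijection of $\R^n$,
whose inverse is given by $y=M(\cN_\sigma)(v-\sigma)$, $q=v-Ay$. So each
$P_\sigma$ is a closed convex polyhedron with non-empty interior. By
\eqref{eq:compl}, these polyhedra cover $\R^n$, and
$S(v)=M(\cN_\sigma)(v-\sigma)$ on $P_\sigma$.

It follows that $\partial_BS(u)=\{M(\cN_\sigma):u\in P_\sigma\}$. For
``$\supseteq$'', approach $u$ from the interior of $P_\sigma$. For
``$\subseteq$'', note that points $v$ close to $u$ lie only in polyhedra
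containing $u$. If $S$ is differentiable at $v\in P_\sigma$, then $S'(v)$
agrees with $M(\cN_\sigma)$ on $P_\sigma-v$, and this set spans $\R^n$.

Finally, $u\in P_\sigma$ holds exactly when
$\cA_s(u)\subseteq\cN_\sigma\subseteq\cA(u)$ and $\sigma_i=q_i$ for
$i\notin\cN_\sigma$. Every set between $\cA_s(u)$ and $\cA(u)$ arises in this
way, because $q_i=\pm1$ outside $\cA_s(u)$.
\end{proof}

\subsection{A Computable Approximation}

We relax the two bounds in Theorem~\ref{thm:bouligand} by the distance that
$q$ and $y$ can move within the trust region:
\begin{equation}\label{eq:GVI}
\begin{gathered}
 \cA^-(u,\Delta):=\{i:|q_i|<1-L_q\Delta\},\qquad
 \cA^+(u,\Delta):=\{i:|y_i|\le L_y\Delta\},\\
 \cG(u,\Delta):=\{M(\cN):\cA^-(u,\Delta)\subseteq\cN\subseteq\cA^+(u,\Delta)\}.
\end{gathered}
\end{equation}
Up to strictness of the inequalities, $\cA^+\setminus\cA^-$ is the set of
possibly biactive indices of \cite[Definition~4.9]{CDM}. We claim no novelty
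for the margin in $\cA^-$: to our recollection, a set of this kind is used in
the algorithm of \cite{DLR}.

\begin{theorem}\label{thm:vi}
Let Algorithm~\ref{alg}, or its variant in Remark~\ref{rem:variants}, be
applied to $f(u)=J(S(u),u)$ with the model given by \eqref{eq:model} and
\eqref{eq:GVI}. If it does not stop, all accumulation points of its iterates
are C-stationary.
\end{theorem}

\begin{proof}
For $\xi\in B_\Delta(u)$, the Lipschitz bounds give
$\cA^-(u,\Delta)\subseteq\cA_s(\xi)$ and $\cA(\xi)\subseteq\cA^+(u,\Delta)$.
By Theorem~\ref{thm:bouligand}, this implies \eqref{eq:G1}. If
$(u_j,\Delta_j)\to(u,0)$, continuity gives
$\cA_s(u)\subseteq\cA^-(u_j,\Delta_j)$ and
$\cA^+(u_j,\Delta_j)\subseteq\cA(u)$ for large $j$. Then
$\cG(u_j,\Delta_j)\subseteq\partial_BS(u)$, which implies \eqref{eq:G2}. Now
apply Corollary~\ref{cor:comp}.
\end{proof}

\begin{remark}[The margin in $\cA^-$ is needed]\label{rem:example}
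The model of \cite[Section~4.2]{CDM} admits only sets $\cN\supseteq\cA_s(u)$.
It thus misses indices that are strongly active at $u$ but become inactive
within the trust region. For that model, \cite[Lemma~4.10 and
Theorem~4.14]{CDM} fail, as the following example shows. (We read the adjoint
equations in \cite[Algorithm~4.12]{CDM} as computing $\gamma(u,M(\cN))$, in
accordance with \cite[Lemma~3.2]{CDM}.)

Take $n=2$, $A=I$ and $J(y,u)=25y_1-3u_1-4u_2$. Since
$\partial f/\partial u_2\equiv-4$, no point is C-stationary. With
$e:=(3/5,4/5)$ we have
\[
 f(u)=25\max\{u_1-1,0\}-5\dual eu\qquad\text{for }u_1\ge-1.
\]
If $|u_1|<1$, then $1\in\cA_s(u)$, so both models equal $-5\dual ed$. Use
$H_k=0$, the exact steps $d_k=\Delta_ke$, and $\Delta_{\min}=1$,
$\Delta_0=2$, $\beta_1=1/2$, $\beta_2=2$. All radii are then powers of two.
Let $\bar u:=(1,0)$ and consider an iterate $\bar u-te$ with $t=4^{-m}/3$ for
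an integer $m\ge0$. The radii $\Delta\ge3t/2=4^{-m}/2$ give the actual
reduction $15t-10\Delta\le0$ and are rejected. The next radius, $3t/4$, is
accepted with $\rho_k=1$. It replaces $t$ by $t/4$, and the radius is reset
to $1$. Starting from $t=1/3$, the iterates therefore converge to the
non-stationary point $\bar u$.
\end{remark}

\section{Conclusions}

The convergence theorem of \cite{CDM} follows from two local facts: near a
non-stationary point small radii are accepted, and the accepted step lowers
$f$ by a fixed amount, whichever model produced it. The application to VIs of
the second kind needs, in addition, only the mean value theorem and the
affine pieces of the solution operator.

\end{document}
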